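# The Critical Cycle Index of Geometric Multigrid for Semi-Lagrangian Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study geometric multigrid for the linear systems produced by wide-stencil semi-Lagrangian discretisations of Hamilton–Jacobi–Bellman equations with a fixed control, on a cube with Dirichlet conditions. V- and W-cycles have been observed to deteriorate under refinement, which has been taken as a reason to abandon the geometric grid hierarchy. We show that this hierarchy is adequate if the scheme has numerical viscosity of the order of the mesh width $h$ in every direction, and that the decisive parameter is then the cycle index. The viscosity condition follows from explicit conditions on the coefficients, and can always be enforced by a monotone $O(h)$ modification.

Under this condition we prove two results. For the driftless Toeplitz model with linearly independent diffusion directions, coarsened at least to the stencil width, we find the exact order of the convergence rate of the classical cycle for every index. The rate is mesh independent if and only if the index is at least four. For Lipschitz, possibly degenerate coefficients with drift and truncated stencils, we construct a cycle of index four that converges uniformly for time steps between order $h$ and a mesh-independent threshold. With $N$ unknowns, it costs $O(N\log N)$ operations in two dimensions and $O(N)$ in higher dimensions.

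## 1 Introduction

This article concerns implicit semi-Lagrangian discretisations of the Hamilton–Jacobi–Bellman (HJB) equation

$$u_t-\inf_{\alpha\in\mathcal A}\Big\{\tfrac12\operatorname{tr}[\sigma^\alpha\sigma^{\alpha,T}D^2u]+b^\alpha\cdot Du+c^\alpha u+f^\alpha\Big\}=0\quad\text{in }\Omega=(0,1)^d, \tag{1.1}$$

with Dirichlet conditions. In each implicit Euler step, policy iteration selects a control at every node and solves a discrete version of

$$\lambda u-\tfrac12\operatorname{tr}[\sigma\sigma^TD^2u]-b\cdot Du=F,\qquad \lambda=1/\Delta t-c^\alpha. \tag{1.2}$$

Here the control has been inserted into the coefficients, and $\sigma=(\sigma_1,\dots,\sigma_P)\in\mathbb R^{d\times P}$.

Let $h=\Delta x$ and $k=\sqrt h$, and let $\mathcal I$ be multilinear interpolation on the mesh of width $h$. The Linear Interpolation Semi-Lagrangian (LISL) scheme [6, 9] replaces the diffusion and drift terms by

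$$\sum_{p=1}^P\frac{\mathcal Iu(x+k\sigma_p)-2u(x)+\mathcal Iu(x-k\sigma_p)}{2h}+\frac{\mathcal Iu(x+hb)-u(x)}{h}. \tag{1.3}$$

The scheme is monotone and first order consistent, and its stencil spans about $h^{-1/2}$ cells.

Reisinger and Rotaetxe Arto [19] showed how to truncate this stencil at the boundary and compared multigrid methods for the resulting systems. They observed that small eigenvalues can have oscillatory eigenvectors and that geometric V- and W-cycles lose efficiency on fine meshes. They concluded in favour of algebraic coarsening. We ask whether the fault lies with the grids or with the cycle: *how often must the standard coarse grids be visited for the convergence rate to be independent of the mesh?*

The answer is that each level must call the next one four times. An error of wavelength $2^\ell h\lesssim k$ can be almost invisible to the wide differences in (1.3). It is then damped only by the numerical viscosity of the interpolation, at a rate of about $4^{-\ell}$ per sweep, while a cycle of index $\tau$ visits level $\ell$ exactly $\tau^\ell$ times. This mechanism requires viscosity in every direction, which is the assumption behind all our convergence results (Definition 2.1).

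Our first goal is to make this precise for the Toeplitz model of [19]. Let $\sigma$ be constant with linearly independent columns, let $b=0$, and coarsen at least to mesh width $k$. Under the viscosity assumption, Theorem 3.3 gives the following exact orders for the convergence factor $\rho$ of Galerkin multigrid with Gauss–Seidel smoothing.

| cycle index | 1 (V) | 2 (W) | 3 | $\ge4$ |
|---|---|---|---|---|
| $1-\rho$ | $h\log(1/h)$ | $h^{1/2}$ | $h^{1-\frac12\log_23}$ | $1$ |

For the Laplacian, we also show that no index gives uniform convergence when the viscosity degenerates.

Our second goal is to treat variable coefficients, drift and the truncation of [19]. The matrix is then non-symmetric. We change the smoothing step so that it uses a filtered residual of the *mean* of the coarse iterates. Theorem 3.6 shows that index four again suffices, under the viscosity assumption, if $\sigma$ and $b$ are Lipschitz and $\lambda_0\le\lambda\le C/h$ with $\lambda_0$ independent of $h$. No ellipticity is needed. Any fixed positive lower bound on $\lambda$ can be handled at the cost of one more logarithm.

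The closest earlier analysis is that of [19]. It verifies the row and column sum hypotheses of Notay's two-grid theory for aggregation [17], for Hölder coefficients and $\Delta t=O(h)$. Our estimate is a multilevel one and allows $\Delta t$ of order one. Multigrid for partly wide stencils was also developed in [7], and the poor damping of small scales by semi-Lagrangian diffusion schemes is discussed in [10]. The optimality theory in [1] treats a fixed symbol with finitely many zeros, whereas the LISL symbol has a growing number of near-zeros. The non-symmetric theory of [15] assumes approximation properties on each level. The sensitivity of coarse-grid correction to numerical viscosity is familiar from convection problems [5].

General solvers for non-symmetric diagonally dominant systems [8] also apply here and need no regularity. For sparse Eulerian systems, [11] gives a randomised cost of $O(N\log^6N)$ up to powers of $\log\log N$, and [12] a deterministic cost of $N^{1+o(1)}$. Our cycle is cheaper within its hypotheses, but the main contribution is the sharp threshold on the unchanged geometric hierarchy.

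Section 2 proves energy estimates for the truncated scheme. Section 3 analyses the classical and the averaged cycles, and Section 4 concludes.

## 2 Energy estimates for the truncated LISL scheme

### 2.1 Definition of the matrices

Let $h=2^{-J}$, $\Omega_h=\Omega\cap h\mathbb Z^d$ and $N=|\Omega_h|$. Boundary data are moved to the right-hand side, so vectors $u\in\mathbb R^N$ are extended by zero to $h\mathbb Z^d$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. The vector of all undivided differences $u(x+h\mathbf e_i)-u(x)$ is denoted by $\delta u$.

Throughout, $\sigma$ and $b$ are bounded and Lipschitz on $\mathbb R^d$, and $h\lambda$ is bounded, all uniformly in $h$. The mesh width is taken sufficiently small. The letters $c,C$ denote positive constants independent of $h$, and $\asymp$ means equality up to such constants.

The scheme uses the following steps $y_j(x)$, with weights $\kappa_j$:

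- the diffusion steps $\pm k\sigma_p(x)$, with weight $1$;
- the drift step $hb(x)$, with weight $2$;
- the steps $\pm h\mathbf e_i$, with a fixed weight $\varepsilon\in[0,1]$.

Put $W=\sum_j\kappa_j$. For every $x\in h\mathbb Z^d$, define

$$(Gu)(x)=\sum_j\kappa_j\big[u(x)-\mathcal Iu(x+y_j(x))\big]=\sum_zw_{xz}\,[u(x)-u(z)], \tag{2.1}$$

where the $w_{xz}\ge0$ collect the interpolation weights. For $\varepsilon=0$, the expression (1.3) equals $-Gu/(2h)$. Taking $\varepsilon>0$ adds $\varepsilon h/2$ times the standard discrete Laplacian, which preserves monotonicity and the order of consistency.

We recall the truncation of [19, Section 2]. For $x\in\Omega_h$, let $\mu_j\in(0,1]$ be maximal with $x+\mu_jy_j\in\bar\Omega$. Step $j$ is *truncated* if $\mu_j<1$. Each step is shortened to $\mu_jy_j$ and its weight is multiplied by

$$a_j=\frac{2}{\mu_j(\mu_j+\mu_{j'})}\ \text{ for a diffusion step with opposite step }j',\qquad a_j=\frac1{\mu_j}\ \text{ otherwise}.$$

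Since $\mathcal Iu$ vanishes outside $\Omega$, the truncated operator is

$$(\hat Gu)(x)=\sum_j\kappa_ja_j\big[u(x)-\mathcal Iu(x+y_j(x))\big],\qquad x\in\Omega_h.$$

Its diagonal is not bounded uniformly in $h$. We therefore scale the rows and work with the system matrix

$$A=\vartheta\,(\hat G+2h\lambda),\qquad \vartheta(x)=\min\Big\{1,\ \frac{3W}{\sum_j\kappa_ja_j}\Big\}. \tag{2.2}$$

### 2.2 Numerical viscosity

Define

$$\Gamma(u)(x)=\sum_zw_{xz}\,[u(x)-u(z)]^2,\qquad \mathcal E(u)=\sum_{x\in h\mathbb Z^d}\Gamma(u)(x).$$

Expanding the square gives

$$2u\,Gu=G(u^2)+\Gamma(u). \tag{2.3}$$

**Definition 2.1.** The scheme is *viscous* on a family of meshes if $\|\delta u\|^2\le C\,\mathcal E(u)$ for all $u\in\mathbb R^N$ and all meshes in the family.

**Proposition 2.2.** *Each of the following conditions implies that the scheme is viscous.*

*a) $\varepsilon>0$.*

*b) $\sigma$ is constant, and for each $i$ some $\sigma_{ip}/\sqrt h$ has distance at least $\gamma_0$ from $\mathbb Z$, where $\gamma_0>0$ is fixed.*

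*c) $\sigma\in C^1$ and $b$ are independent of $h$, and for each $x\in\bar\Omega$ and each $i$, at least one of the $P+1$ numbers $b_i(x)$, $2\sigma_p(x)\cdot\nabla\sigma_{ip}(x)$ is not an integer.*

*Proof.* Case a) is immediate. For the others, rescale the mesh to $\mathbb Z^d$. The diffusion and drift steps become the vector fields

$$s(\xi)=\pm\sigma_p(h\xi)/k,\qquad s(\xi)=b(h\xi), \tag{2.4}$$

with Lipschitz constants $O(k)$ and $O(h)$ respectively. In particular, $\xi\mapsto\xi+s(\xi)$ is a bi-Lipschitz bijection of $\mathbb R^d$.

Fix an edge $\{z,z+\mathbf e_i\}$ in the closed cube, and let $\xi_s$ solve $\xi_s+s(\xi_s)=z$. Suppose that $\operatorname{dist}(s_i(\xi_s),\mathbb Z)\ge\gamma$ for one of the fields, with $\gamma>0$ fixed. Choose $x\in\mathbb Z^d$ so that $x+s(\xi_s)-z$ has its $i$-th coordinate in $[\gamma,1-\gamma]$ and its other coordinates in $[-\frac12,\frac12]$. Then $|x-\xi_s|\le\sqrt d$, so $s(x)=s(\xi_s)+O(k)$. Interpolation at $x+s(x)$ therefore gives weight at least $3^{1-d}\gamma/2$ to both ends of the edge, and

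$$|u(z+\mathbf e_i)-u(z)|^2\le C\,\Gamma(u)(x).$$

Each $x$ is used for boundedly many edges. It thus suffices to find such a field for every edge.

In case b), this is the hypothesis. In case c), the drift field has $s_i(\xi_s)=b_i(hz)+O(h)$. The two fields $s^\pm$ belonging to $\sigma_p$ have $h\xi_{s^\pm}=hz\mp k\sigma_p(hz)+O(h)$. Hence, uniformly in $z$,

$$s_i^+(\xi_{s^+})+s_i^-(\xi_{s^-})=-2\sigma_p\cdot\nabla\sigma_{ip}(hz)+o(1).$$

By compactness of $\bar\Omega$, one of the numbers in c) has distance at least $c$ from $\mathbb Z$. One of the fields then has the required property with $\gamma=c/3$. ∎

Conditions b) and c) apply to the unmodified scheme. For a given $\sigma$, condition b) may hold on some meshes and fail on others.

### 2.3 Properties of the truncated matrix

We first show that truncation and scaling cost at most half of $\Gamma(u)$ in (2.3).

**Lemma 2.3.** *At every $x\in\Omega_h$,*

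$$2u\,\vartheta\hat Gu\ge2u\,Gu-\tfrac12\Gamma(u),\qquad|\vartheta\hat Gu|^2\le9W^2\,\Gamma(u).$$

*If $\vartheta(x)<1$, then also $u(x)^2\le\Gamma(u)(x)$.*

*Proof.* Put $\Delta_j=u(x)-\mathcal Iu(x+y_j)$. Jensen's inequality gives $\sum_j\kappa_j\Delta_j^2\le\Gamma(u)$. A truncated step has $\Delta_j=u(x)$ and $\kappa_j\ge1$, which proves the last claim. The second inequality follows from Cauchy–Schwarz, since $\sum_j\kappa_j\vartheta a_j\le3W$ and $\vartheta a_j\le3W$.

For the first inequality, we must bound $2u\sum_j\kappa_j(\vartheta a_j-1)\Delta_j$ from below. Note that $a_j\ge1$ always, and that $a_j\le2$ if step $j$ is not truncated.

Suppose $\vartheta=1$. Truncated steps contribute non-negative terms. If an untruncated step has $t=a_j-1>0$, it is a diffusion step whose opposite step $j'$ is truncated, and $a_{j'}\ge a_j$. As $t\le1$, the pair contributes at least

$$2tu\Delta_j+2tu^2\ge-\tfrac12\Delta_j^2.$$

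Suppose $\vartheta<1$, and let $W'\le W$ be the total weight of the untruncated steps. These have $|\vartheta a_j-1|\le1$, so together they contribute at least $-2W'u^2-\frac12\Gamma(u)$. Over the truncated steps,

$$\sum\kappa_j(\vartheta a_j-1)\ge(3W-2W')-(W-W')\ge W',$$

so they contribute at least $2W'u^2$. ∎

Next we estimate the column sums of $G$. We do not require them to have a sign, and only test them against $u^2$. The proof uses the interpretation of linear interpolation as area weighting [16].

**Lemma 2.4.** *For all $u\in\mathbb R^N$,*

$$\Big|\sum_{x\in h\mathbb Z^d}G(u^2)(x)\Big|\le Ck\|u\|\big(\mathcal E(u)^{1/2}+\|\delta u\|\big)+Ch\|u\|^2.$$

*Proof.* The steps $\pm h\mathbf e_i$ contribute zero. Rescale to $\mathbb Z^d$ and let $s$ be one of the fields (2.4). With integer parts taken in each coordinate, put

$$g(\xi)=u(\lfloor\xi\rfloor)^2,\qquad\Psi(\xi)=\xi+s(\lfloor\xi\rfloor),\qquad\Phi(\xi)=\xi+s(\xi).$$

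Since $\mathcal I(u^2)(\zeta)=\int_{[0,1)^d}g(\zeta+\eta)\,d\eta$, we have

$$\sum_x\mathcal I(u^2)(x+s(x))=\int g\circ\Psi,\qquad\|u\|^2=\int g.$$

On the unit cell with corner $x$, the map $\Psi$ is a translation and $|\Phi-\Psi|\le C\operatorname{Lip}(s)$. So $\lfloor\Phi\rfloor\ne\lfloor\Psi\rfloor$ only on a subset of measure at most $C\operatorname{Lip}(s)$. There, $|g\circ\Phi-g\circ\Psi|$ is bounded by the sum of $|\delta(u^2)|$ over the edges within distance $C$ of $\Phi(x)$. Each edge occurs for boundedly many $x$, because $\Phi$ is bi-Lipschitz. Therefore

$$\int|g\circ\Phi-g\circ\Psi|\le C\operatorname{Lip}(s)\,\|u\|\,\|\delta u\|. \tag{2.5}$$

For the same reason $\sum_xw_{xz}\le C$, and Cauchy–Schwarz gives

$$\int|g\circ\Psi-g|\le\sum_{x,z}w_{xz}\,|u(z)^2-u(x)^2|\le C\|u\|\,\mathcal E(u)^{1/2}. \tag{2.6}$$

We now use the change of variables $\int(g\circ\Phi)\det D\Phi=\int g$. For the drift, $\det D\Phi=1+O(h)$. Together with (2.5), this shows that the drift contributes $O(h)\|u\|^2$.

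For a pair $\pm s$ of diffusion fields, $\det D\Phi_\pm=1\pm\operatorname{div}s+O(h)$ almost everywhere. Hence

$$\int(g\circ\Phi_++g\circ\Phi_--2g)=-\int(g\circ\Phi_+-g\circ\Phi_-)\operatorname{div}s+O(h)\|u\|^2.$$

Since $|\operatorname{div}s|\le Ck$, the right-hand side has the required bound by (2.5) and (2.6). Replacing $\Phi_\pm$ by $\Psi_\pm$ on the left costs $Ck\|u\|\|\delta u\|$, again by (2.5). ∎

**Proposition 2.5.** *Let the scheme be viscous. There are $\lambda_0,\omega_0>0$, independent of $h$, such that if $\lambda\ge\lambda_0$ on $\Omega_h$, then for all $u\in\mathbb R^N$*

$$(Au,u)\ge c\big(\mathcal E(u)+\|\delta u\|^2+h\|u\|^2\big),\qquad(Au,u)\ge\omega_0\|Au\|^2. \tag{2.7}$$

*The number $\lambda_0$ does not depend on the bound for $h\lambda$.*

*Proof.* Sum the first inequality of Lemma 2.3 over $\Omega_h$, and sum (2.3) over $h\mathbb Z^d$. With Lemma 2.4, Definition 2.1 and Young's inequality, this gives

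$$2(\vartheta\hat Gu,u)\ge\sum_xG(u^2)(x)+\tfrac12\mathcal E(u)\ge\tfrac14\mathcal E(u)-C_1h\|u\|^2.$$

The last claim of Lemma 2.3 implies $\|u\|^2\le(\vartheta u,u)+\mathcal E(u)$. Take $\lambda_0=(C_1+1)/2$. For $(C_1+1)h\le\frac18$ we obtain

$$2(Au,u)\ge\tfrac18\mathcal E(u)+h\|u\|^2+2h(\vartheta\lambda u,u).$$

This yields the first estimate. The second follows because $\|Au\|^2\le C\mathcal E(u)+Ch(\vartheta\lambda u,u)$, by Lemma 2.3 and the boundedness of $h\lambda$. ∎

**Remark 2.1.** The $\ell^2$ stability analysis of such schemes in [2] is for constant coefficients. Proposition 2.5 supplies an $\ell^2$ energy estimate for Lipschitz coefficients in the viscous case.

## 3 Geometric multigrid

### 3.1 The grid hierarchy

For $0\le\ell<J$, let $V_\ell\subset\mathbb R^N$ consist of the continuous functions that vanish on $\partial\Omega$ and are multilinear on the cells of width $2^\ell h$. Level $0$ is the finest. Let $\pi_\ell$ be multilinear prolongation from level $\ell$ to level $\ell-1$, multiplied by $2^{-d/2}$. Set $Z_0=I$ and $Z_\ell=\pi_1\cdots\pi_\ell$, so that $Z_\ell$ has range $V_\ell$.

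For $d=1$, the matrices $\pi_\ell^T\pi_\ell$ and $Z_\ell^TZ_\ell$ are tridiagonal. Their diagonal and off-diagonal entries are $(2+m^{-2})/3$ and $(1-m^{-2})/6$, with $m=2$ and $m=2^\ell$ respectively. Taking tensor products gives

$$\|\pi_\ell\|\le1,\qquad3^{-d}I\le Z_\ell^TZ_\ell\le I. \tag{3.1}$$

The coarse matrices are the Galerkin matrices $A_\ell=Z_\ell^TAZ_\ell$. By Lipschitz continuity, the row of a coarse node $x$ involves only nodes within distance $C2^\ell h$ of $x$ or of some $x+y_j(x)$. Thus each row has boundedly many entries, and all levels can be assembled in $O(N)$ operations.

The mesh width reaches the stencil width on level

$$L=\lceil J/2\rceil,\qquad\text{for which}\quad h^{-1}\le4^L\le2h^{-1}.$$

We use the following standard estimate [18, 20], which underlies the optimality of the BPX preconditioner [4]. If $\Pi_\ell$ is the $L^2(\Omega)$-projection onto the finite element space of level $\ell$, then

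$$\sum_\ell(2^\ell h)^{-2}\|(\Pi_\ell-\Pi_{\ell+1})v\|_{L^2}^2\le C(d)\,\|\nabla v\|_{L^2}^2,\qquad v\in H_0^1(\Omega). \tag{3.2}$$

**Lemma 3.1.** *Let $M$ be the symmetric matrix with $(Mu,u)=\|\delta u\|^2+h\|u\|^2$. Then*

$$(M^{-1}r,r)\le C\sum_{\ell=0}^L4^\ell\|Z_\ell^Tr\|^2.$$

*Proof.* Write $\mathcal Iu=\sum_{\ell<L}(\Pi_\ell-\Pi_{\ell+1})\mathcal Iu+\Pi_L\mathcal Iu$. By (3.1), (3.2) and $4^{-L}\le h$, this is a decomposition $u=\sum_{\ell\le L}Z_\ell z_\ell$ with $\sum4^{-\ell}\|z_\ell\|^2\le C(Mu,u)$. Apply Cauchy–Schwarz to $(r,u)=\sum(Z_\ell^Tr,z_\ell)$ and take $u=M^{-1}r$. ∎

### 3.2 Convergence rates of the classical cycles

In this subsection, $\sigma$ is a fixed constant matrix with $P\ge1$ linearly independent columns, and $b=0$. Let $T$ be the restriction of $G$ to $\Omega_h$. It is a symmetric multilevel Toeplitz matrix with

$$(Tu,u)=\tfrac12\mathcal E(u),\qquad\|T\|\le2W.$$

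For $d=1$ and $\varepsilon=0$, it is the matrix $L^{N,m,\gamma}_{SL}$ of [19, Section 3.1].

**Lemma 3.2.**

*a) If the support of $u$ has diameter at most $R$, where $R\ge k$, then $\mathcal E(u)\ge chR^{-2}\|u\|^2$.*

*b) There is $\varphi\in\mathbb R^N$, supported in a fixed compact subset of $\Omega$, with $\mathcal E(\varphi)+h\|\varphi\|^2\le ChN$ and $\operatorname{dist}(\varphi,V_L)^2\ge cN$.*

*Proof.* a) Some node $z$ with $|z|\ge ck$ has weight at least $2^{-d}$ in the interpolation at $k\sigma_1$. For some integer $n\le CR/k$, the functions $u$ and $u(\cdot+nz)$ have disjoint supports. Hence

$$2\|u\|^2\le n^2\|u(\cdot+z)-u\|^2\le2^dn^2\mathcal E(u).$$

b) Choose $\xi$ with $\xi\cdot\sigma_p=2\pi$ for all $p$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on a cube, and set $\varphi(x)=\chi(x)\cos(\xi\cdot x/k)$. If $w_{xz}>0$, then $z-x$ is $O(h)$ or $\pm k\sigma_p+O(h)$. In both cases $|\varphi(z)-\varphi(x)|\le Ck$, which proves the first bound.

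Take $i$ with $\xi_i\ne0$, and consider a cell of level $L$ on which $\chi=1$. Parametrise a mesh line in direction $i$ across this cell by $t\in[0,1]$. On it, $\varphi=\cos(at+\beta)$ with $|\xi_i|\le|a|\le\sqrt2|\xi_i|$, while elements of $V_L$ are affine. By compactness, these cosines have $L^2(0,1)$-distance at least $c$ from the affine functions. The discrete mean square distances converge to the continuous ones uniformly in $a$ and $\beta$. Summing over lines and cells proves the second bound. ∎

By a), $T\ge chI$. We write $|u|=(Tu,u)^{1/2}$, and $^*$ for adjoints in the corresponding inner product.

The classical cycle has index $\tau\ge1$ and solves exactly on a coarsest level $K$, where $1\le K<J$. On the other levels it performs $\nu\ge1$ Gauss–Seidel sweeps before the coarse calls and $\nu$ reversed sweeps after them. Let $S_\ell$ be the action of the pre-smoothing on level $\ell$ on the fine-grid error. The action $E_\ell$ of a whole call on level $\ell$ satisfies

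$$E_\ell=S_\ell^*E_{\ell+1}^\tau S_\ell,\qquad\ell<K,$$

and $I-E_K$ is the $T$-orthogonal projection onto $V_K$. Each $E_\ell$ is self-adjoint with spectrum in $[0,1]$. The convergence factor is $\rho=|E_0|$. Constants may now depend on $\sigma$, $\tau$ and $\nu$, but not on $K$.

**Theorem 3.3.** *Let $\sigma$ be constant with linearly independent columns, let $b=0$, and let the scheme be viscous. If $K\ge L$, the classical cycle for $T$ satisfies*

$$1-\rho\asymp\begin{cases}h\log(1/h),&\tau=1,\\ h^{1-\frac12\log_2\tau},&\tau=2,3,\\ 1,&\tau\ge4.\end{cases}$$

*The upper bounds on $1-\rho$ hold without the viscosity assumption. For a viscous scheme, $\tau\ge2$ and any $K$, we also have $1-\rho\ge c\min\{1,\tau/4\}^{\min\{K,L\}}$.*

*Proof.* *Step 1: a single sweep.* A sweep on level $\ell$ replaces the error $e$ by $e'=e-Z_\ell z$. Here $z$ solves the system whose matrix is a triangular part of $T_\ell=Z_\ell^TTZ_\ell$ and whose right-hand side is $Z_\ell^TTe$. If $\Lambda$ is the diagonal of $T_\ell$, expansion gives

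$$|e|^2-|e'|^2=(\Lambda z,z). \tag{3.3}$$

The rows of $T_\ell$ have boundedly many entries, $|(T_\ell)_{ij}|^2\le\Lambda_{ii}\Lambda_{jj}$, and $\Lambda\le CI$. It follows that

$$|e-e'|^2+\|Z_\ell^TTe\|^2\le C(\Lambda z,z). \tag{3.4}$$

*Step 2: the last call on each level.* Given $e^0=e$, define for $\ell<K$

$$f^\ell=S_\ell e^\ell,\qquad e^{\ell+1}=E_{\ell+1}^{\tau-1}f^\ell,$$

and put $e^{K+1}=E_Ke^K$. Thus $e^\ell$ is the error on entry to the last call on level $\ell$, and $|E_0e|\le|e^\ell|$ for every $\ell$. Let $D_\ell=|e^\ell|^2-|E_\ell e^\ell|^2$ be the energy removed by that call.

Fix $\ell<K$ and write $E=E_{\ell+1}$. The numbers $\eta_i=|E^if^\ell|^2-|E^{i+1}f^\ell|^2$ are non-increasing in $i$, and $\eta_{\tau-1}=D_{\ell+1}$. On $[0,1]$ we have

$$(1-t^{\tau-1})^2\le\tau(1-t^2)(1-t^{2\tau-2}).$$

By the spectral theorem, $|f^\ell-e^{\ell+1}|^2\le\tau(\eta_0-\eta_{\tau-1})$. Since $D_\ell\ge|e^\ell|^2-|f^\ell|^2+\sum_{i<\tau}\eta_i$, we obtain

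$$x_\ell^2:=D_\ell-\tau D_{\ell+1}\ge|e^\ell|^2-|f^\ell|^2+\tau^{-1}|f^\ell-e^{\ell+1}|^2.$$

Put $x_K^2=D_K$, and take all $x_\ell\ge0$. Telescoping and (3.4) give

$$\sum_{\ell\le K}\tau^\ell x_\ell^2=D_0,\qquad|e^\ell-e^{\ell+1}|\le Cx_\ell\ \ (\ell\le K),\qquad\|Z_\ell^TTe^\ell\|\le Cx_\ell\ \ (\ell<K). \tag{3.5}$$

*Step 3: lower bounds on $1-\rho$.* Viscosity and $T\ge chI$ imply $T\ge cM$. So Lemma 3.1 gives, for every $v$,

$$|v|^2\le C\sum_{\ell\le L}4^\ell\|Z_\ell^TTv\|^2. \tag{3.6}$$

Let $\tau\ge2$ and $v=e^{K+1}$. Then $Z_\ell^TTv=0$ for $\ell\ge K$, and (3.5) gives $\|Z_\ell^TTv\|\le C\sum_{j\ge\ell}x_j$ for $\ell<K$. By Young's convolution inequality,

$$\sum_\ell\tau^\ell\Big(\sum_{j\ge\ell}x_j\Big)^2\le(1-\tau^{-1/2})^{-2}D_0.$$

Therefore

$$|E_0e|^2\le C\max\{1,4/\tau\}^{\min\{K,L\}}\big(|e|^2-|E_0e|^2\big).$$

This proves the lower bounds for $\tau\ge2$, because $(\tau/4)^L\asymp h^{1-\frac12\log_2\tau}$.

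Let $\tau=1$ and $K\ge L$. Choose $j\le L/2$ with $x_j^2\le2D_0/L$, and take $v=e^j$. For $\ell<j$, (3.5) gives $\|Z_\ell^TTv\|^2\le CLD_0$. For $\ell\ge j$, (3.1) gives $\|Z_\ell^TTv\|\le\|Z_j^TTv\|\le Cx_j$. By (3.6),

$$|E_0e|^2\le C(2^LL+4^L/L)D_0,$$

and hence $1-\rho\ge chL$.

*Step 4: upper bounds on $1-\rho$.* Let $g$ be the component of $\varphi$ that is Euclidean-orthogonal to $V_L$, and take $e=T^{-1}g$. By Lemma 3.2 b),

$$|e|^2\ge\frac{(g,\varphi)^2}{(T\varphi,\varphi)}=\frac{\|g\|^4}{(T\varphi,\varphi)}\ge\frac ch\|g\|^2. \tag{3.7}$$

Set $Y=(e-E_0e,g)$. Then

$$(1-\rho)|e|^2\le Y,\qquad|e|^2-|E_0e|^2\le2Y.$$

The vector $e-E_0e$ is the sum of all corrections made during the cycle. Those made on levels $\ell\ge L$ lie in $V_L$ and contribute nothing to $Y$. The others come from $n=2\nu\sum_{\ell<L}\tau^\ell$ sweeps.

For $\ell<L$, Lemma 3.2 a) applied to the columns of $Z_\ell$ shows that $\Lambda\ge cI$. By (3.1) and (3.3), the squared Euclidean norms of these $n$ corrections sum to at most $CY$. Thus $Y\le C\|g\|\sqrt{nY}$. With (3.7), this gives

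$$1-\rho\le Ch\sum_{\ell<L}\tau^\ell,$$

which is the claimed bound for $\tau\le3$. For $\tau\ge4$, use $1-\rho\le1$. ∎

For the Laplacian we obtain a complete characterisation.

**Corollary 3.4.** *Let $\sigma=\sigma_0I_d$ with $\sigma_0>0$, and let $b=0$, $\varepsilon=0$ and $K\ge L$. Put $\gamma_h=\operatorname{dist}(\sigma_0/\sqrt h,\mathbb Z)$. Along a sequence of meshes with $h\to0$, the classical cycle for $T$ has $\limsup\rho<1$ if and only if $\tau\ge4$ and $\liminf\gamma_h>0$.*

*Proof.* By Proposition 2.2 b) and Theorem 3.3, only the necessity of the condition on $\gamma_h$ remains. Let $m$ be an integer nearest to $\sigma_0/\sqrt h$. With $\chi$ as in Lemma 3.2, put

$$\theta=2\pi\lfloor m/2\rfloor/m,\qquad\varphi=\chi\cos(\theta x_1/h).$$

The cosine is invariant under shifts by $m$ cells, so $\mathcal E(\varphi)\le C(h+\gamma_h)N$.

At nodes with $x_1/h$ odd, the undivided second difference in $x_1$ vanishes on $V_1$. For $\varphi$ it equals $-4\sin^2(\theta/2)\varphi$ inside the cube where $\chi=1$. Since $\theta$ is $\pi$ or $\pi-\pi/m$, the mean of $\varphi^2$ over those nodes is bounded below. Hence $\operatorname{dist}(\varphi,V_1)^2\ge cN$. Step 4, with $V_1$ in place of $V_L$, now gives $1-\rho\le C(h+\gamma_h)$. ∎

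**Remark 3.1.** For a viscous scheme, the last statement of Theorem 3.3 shows that the two-grid method converges uniformly, as does the W-cycle with any fixed number of levels. A long stencil therefore does not by itself prevent smoothing. There are two separate causes of slow convergence: a small $\gamma_h$, and a small index in a deep hierarchy. The five-level experiments in [19, Section 3.3] show their worst rates when $\gamma_h=0$.

### 3.3 An averaged cycle for variable coefficients

We return to the general matrix $A$ of (2.2), for which Galerkin corrections are no longer orthogonal projections. In the following cycle, each call returns both a final correction $z$ and a mean correction $\bar z$.

**Definition 3.5.** Fix $\omega>0$ and an integer $\tau\ge1$. For a residual $r$ on level $\ell\le L$, the pair $(z,\bar z)=\mathrm{AC}_\ell(r)$ is defined recursively.

- If $\ell=L$, return $z=\omega r$ and $\bar z=0$.
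- If $\ell<L$, write $\pi=\pi_{\ell+1}$ and set $w_0=0$. For $j=1,\dots,\tau$, compute
$$(z_j,\bar z_j)=\mathrm{AC}_{\ell+1}(\pi^Tr-A_{\ell+1}w_{j-1}),\qquad w_j=w_{j-1}+z_j.$$
Return
$$\bar z=\frac1\tau\,\pi\sum_{j=1}^\tau(w_{j-1}+\bar z_j),\qquad z=\pi w_\tau+\omega(I-\pi\pi^T)(r-A_\ell\bar z).$$

One *averaged cycle* applies $\mathrm{AC}_0$ to the current residual and adds $z$ to the iterate. In the *exact variant*, level $L$ instead returns $z=\bar z=A_L^{-1}r$.

With $\pi w_\tau$ in place of $\bar z$, this would be an ordinary Galerkin cycle with one post-smoothing step. The exact variant is included to show that a better coarse solver does not lower the critical index.

The ingredients have precedents. Averages of inner iterates are used in gradient sliding [13], and differences of local approximate projections in [3]. The auxiliary sequence in the proof below is in the spirit of perturbed iterate analysis [14].

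Put $Q_\ell=Z_\ell Z_\ell^T$, $R_\ell=Q_\ell-Q_{\ell+1}$ for $\ell<L$, and $R_L=Q_L$. By (3.1),

$$R_\ell\ge0,\qquad\sum_{\ell=0}^LR_\ell=I. \tag{3.8}$$

Let $X=\{0\}$, or $X=V_L$ for the exact variant. We measure errors by

$$[e]^2=\min_{w\in X}\big(B^{-1}(e-w),e-w\big),\qquad B=\omega\sum_{\ell=0}^L\tau^\ell R_\ell.$$

Note that $\omega I\le B\le\omega\tau^LI$. In the exact variant $[\cdot]$ is only a seminorm, but errors in $X$ are removed by the first coarse solve.

**Theorem 3.6.** *Let $\sigma$ and $b$ be bounded and Lipschitz, and let the scheme be viscous. Assume $\lambda_0\le\lambda\le C/h$ and $0<\omega\le\omega_0$, with $\lambda_0,\omega_0$ from Proposition 2.5. In either variant, one averaged cycle for $A$ maps the error $e$ to an error $e^+$ with*

$$[e^+]^2\le\big(1-c\,\omega\min\{1,\tau/4\}^L\big)[e]^2.$$

*For $\tau=4$ and fixed $\omega$, the rate is independent of $h$. Without exact solves, such a cycle costs $O(N\log N)$ operations if $d=2$ and $O(N)$ if $d\ge3$.*

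*Proof.* *Step 1: the cycle seen on the fine grid.* Regard every correction as being prolongated and applied at once. By the Galerkin property, a call on level $\ell$ then receives $Z_\ell^TA$ times the current error.

Number the $n=\tau^L$ visits to level $L$ by $m=0,\dots,n-1$. Let $e_m$ be the error on entry to visit $m$, or just after the solve in the exact variant. Put $r_m=Ae_m$, so that $r_m\perp X$.

A call on level $\ell$ contains a block of $n_\ell=\tau^{L-\ell}$ consecutive visits. By induction from level $L$, the vector $Z_\ell\bar z$ is the error on entry to the call minus the mean of the $e_m$ over its block. The last correction of the call is therefore

$$\frac{\omega}{n_\ell}R_\ell\sum_{m\in\text{block}}r_m.$$

In the exact variant this expression vanishes for $\ell=L$, and the coarse solves change the error only by elements of $X$.

Let $s_{\ell,m}$ be the sum of those $r_j$ with $j<m$ that belong to the level $\ell$ block containing $m$. Define

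$$v_m=e-\frac1nB\sum_{j<m}r_j,\qquad q_m=\sum_\ell\frac\omega{n_\ell}R_\ell s_{\ell,m}.$$

Since $B/n=\sum_\ell\omega R_\ell/n_\ell$, the vector $q_m$ consists of the corrections that are counted in $v_m$ but have not yet been applied. Hence, modulo $X$,

$$e_m=v_m+q_m,\qquad e^+=v_n. \tag{3.9}$$

*Step 2: an energy identity.* Set $D_m=\frac1n\sum_{j<m}(Ae_j,e_j)$ and $D=D_n$, and write $\|s\|_\ell^2=(R_\ell s,s)$. By (3.8) and the second estimate in (2.7),

$$\frac\omega n\sum_\ell\sum_{j<m}\|r_j\|_\ell^2=\frac\omega n\sum_{j<m}\|r_j\|^2\le D_m. \tag{3.10}$$

The vector $Br_m$ is $B^{-1}$-orthogonal to $X$. Using (3.9) and $r_m\perp X$, we find

$$\begin{aligned}{}[v_{m+1}]^2-[v_m]^2&=-\frac2n(r_m,v_m)+\frac1{n^2}(Br_m,r_m)\\&=-\frac2n(Ae_m,e_m)+\frac\omega n\sum_\ell\frac{\|s_{\ell,m}+r_m\|_\ell^2-\|s_{\ell,m}\|_\ell^2}{n_\ell}.\end{aligned}$$

The last term telescopes within each block. Each complete or partial block leaves $n_\ell^{-1}\|\sum r_j\|_\ell^2$, which lies between $0$ and $\sum\|r_j\|_\ell^2$. By (3.10),

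$$[e]^2-2D_m\le[v_m]^2\le[e]^2-D_m. \tag{3.11}$$

*Step 3: a lower bound for $D$.* For positive semi-definite matrices $B_\ell$ with sum $B$, Cauchy–Schwarz gives $[\sum B_\ell a_\ell]^2\le\sum(B_\ell a_\ell,a_\ell)$ for any vectors $a_\ell$. Take $B_\ell=\omega\tau^\ell R_\ell$ and $a_\ell=s_{\ell,m}/n$. As $\tau^\ell n_\ell=n$, (3.10) yields $[q_m]^2\le D$. With (3.9) and (3.11), it follows that for every $m<n$,

$$[e]^2\le[v_m]^2+2D\le2[e_m]^2+4D. \tag{3.12}$$

Summation by parts and Lemma 3.1 give

$$\sum_{\ell\le L}4^\ell R_\ell=I+\frac34\sum_{\ell=1}^L4^\ell Q_\ell\ge cM^{-1}.$$

Thus $B\ge c\,\omega\min\{1,\tau/4\}^LM^{-1}$. By the first estimate in (2.7),

$$(Av,v)\ge\mu[v]^2\quad\text{for all }v,\qquad\mu=c\,\omega\min\{1,\tau/4\}^L.$$

Averaging (3.12) over $m$ gives $[e]^2\le(2/\mu+4)D$. Hence (3.11) with $m=n$ shows

$$[e^+]^2\le\Big(1-\frac{\mu}{2+4\mu}\Big)[e]^2.$$

Since $\mu\le C$, this is the stated estimate. Finally, the cost for $\tau=4$ is at most $CN\sum_{\ell\le L}4^\ell2^{-d\ell}$. ∎

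The index in Theorem 3.6 cannot be lowered.

**Proposition 3.7.** *In addition to the hypotheses of Theorem 3.6, let $\sigma$ be a fixed constant matrix with linearly independent columns, let $b=0$, and let $\lambda$ be a fixed constant. In either variant, there is an initial error for which halving $[e]$ takes at least $c\,\omega^{-1}(4/\tau)^L$ cycles.*

*Proof.* Start from the vector $\varphi$ of Lemma 3.2 b), and let $\tilde\varphi$ be its component that is $B^{-1}$-orthogonal to $X$. The quantity $(B^{-1}e,\tilde\varphi)$ initially equals $[\varphi]^2$. By (3.9) and $r_m\perp X$, one cycle changes it by $-\frac1n\sum_m(Ae_m,\varphi)$.

No step is truncated on the support of $\varphi$. Therefore, by Cauchy–Schwarz and (2.7),

$$|(Av,\varphi)|=|(Tv,\varphi)+2h\lambda(v,\varphi)|\le C(Av,v)^{1/2}(hN)^{1/2}.$$

The change in one cycle is thus at most $C(DhN)^{1/2}$. By (3.11), the values of $D$ over all cycles sum to at most $[\varphi]^2$. So the total change in $t$ cycles is at most $C(thN)^{1/2}[\varphi]$.

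Halving $[e]$ requires a change of at least $[\varphi]^2/2$, and hence $t\ge c[\varphi]^2/(hN)$. Finally, $B\le\omega\tau^LI$ and Lemma 3.2 b) give $[\varphi]^2\ge cN/(\omega\tau^L)$. ∎

Monotonicity allows us to cover larger time steps and discounted stationary problems.

**Corollary 3.8.** *Assume the hypotheses of Theorem 3.6, with $\lambda\ge\lambda_0$ replaced by $\lambda\ge\lambda_1$ for some fixed $\lambda_1>0$. The maximum norm of the error can then be halved with $O(\log(1/h))$ averaged cycles of index four, applied to the problem with $\lambda+\lambda_0$ in place of $\lambda$.*

*Proof.* The matrix $\mathcal L=\lambda+\hat G/(2h)$ has non-positive off-diagonal entries and row sums at least $\lambda_1$. Defect correction with $(\mathcal L+\lambda_0)^{-1}$ has iteration matrix $\lambda_0(\mathcal L+\lambda_0)^{-1}$, whose maximum norm is at most $\beta=\lambda_0/(\lambda_0+\lambda_1)<1$.

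For $X=\{0\}$, $\tau=4$ and $\omega=\omega_0$, the norms $[\cdot]$ and $\|\cdot\|_\infty$ are equivalent up to powers of $h$. By Theorem 3.6, $O(\log(1/h))$ cycles therefore compute each correction with relative error at most $(1-\beta)/4$ in the maximum norm. The exact correction has at most twice the norm of the error. So the inexact iteration contracts by the factor $(1+\beta)/2$, and a bounded number of its steps halves the error. ∎

## 4 Conclusions

We have examined whether the wide stencil of the LISL scheme rules out the standard grid hierarchy. For viscous schemes with Lipschitz coefficients on a cube, it does not. In the Toeplitz model with independent diffusion directions, classical cycles of index at most three deteriorate at explicit rates, even with an exact solve at the stencil width, and index four is mesh independent. With averaging, index four also handles variable and degenerate diffusion, drift and stencil truncation, for time steps between order $h$ and a fixed threshold.

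Some questions remain open. The Lipschitz assumption applies after the control has been inserted, so discontinuous policies are not covered, and we do not bound the number of policy iterations. The necessity of index four is proved for constant coefficients, and particular variable coefficients may allow a smaller index. We also do not know whether the averaging can be omitted in the non-symmetric case. Finally, our estimates are asymptotic with unoptimised constants, and a comparison with aggregation at practical mesh sizes would require numerical tests.

## References

[1] A. Aricò, M. Donatelli, and S. Serra-Capizzano. V-cycle optimal convergence for certain (multilevel) structured linear systems. *SIAM J. Matrix Anal. Appl.*, 26, 2004.

[2] L. Bonaventura and R. Ferretti. Semi-Lagrangian methods for parabolic problems in divergence form. *SIAM J. Sci. Comput.*, 36, 2014.

[3] J. H. Bramble, J. E. Pasciak, and P. S. Vassilevski. Computational scales of Sobolev norms with application to preconditioning. *Math. Comp.*, 69, 2000.

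[4] J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 55, 1990.

[5] A. Brandt and I. Yavneh. Accelerated multigrid convergence and high-Reynolds recirculating flows. *SIAM J. Sci. Comput.*, 14, 1993.

[6] F. Camilli and M. Falcone. An approximation scheme for the optimal control of diffusion processes. *RAIRO Modél. Math. Anal. Numér.*, 29, 1995.

[7] Y. Chen and J. W. L. Wan. Multigrid methods for convergent mixed finite difference scheme for Monge–Ampère equation. *Comput. Vis. Sci.*, 22, 2019.

[8] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. arXiv:1811.10722, 2018.

[9] K. Debrabant and E. R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. *Math. Comp.*, 82, 2013.

[10] R. Ferretti. A technique for high-order treatment of diffusion terms in semi-Lagrangian schemes. *Commun. Comput. Phys.*, 8, 2010.

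[11] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian, and Y. Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172, 2024.

[12] R. Kyng, S. Meierhans, and M. Probst Gutenberg. Derandomizing directed random walks in almost-linear time. arXiv:2208.10959, 2022.

[13] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 159, 2016.

[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27, 2017.

[15] T. A. Manteuffel and B. S. Southworth. Convergence in norm of nonsymmetric algebraic multigrid. arXiv:1806.04274, 2018.

[16] K. W. Morton, A. Priestley, and E. Süli. Stability of the Lagrange–Galerkin method with non-exact integration. *RAIRO Modél. Math. Anal. Numér.*, 22, 1988.

[17] Y. Notay. Aggregation-based algebraic multigrid for convection-diffusion equations. *SIAM J. Sci. Comput.*, 34, 2012.

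[18] P. Oswald. *Multilevel Finite Element Approximation: Theory and Applications*. Teubner, 1994.

[19] C. Reisinger and J. Rotaetxe Arto. Boundary treatment and multigrid preconditioning for semi-Lagrangian schemes applied to Hamilton–Jacobi–Bellman equations. arXiv:1605.04821, 2016.

[20] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Rev.*, 34, 1992.
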